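# Distilled two-step estimating equations for survey designs with bounded design effect

Claude

*Autonomous unpublished manuscript*

**Abstract.** Orthogonal estimating equations remove the first-order bias caused by an estimated nuisance functional, but not its dependence on the sample. We remove that dependence for every survey design with comparable inclusion probabilities and a bounded design effect, without splitting the sample. A noisy data set is simulated from an arbitrary first fit, a learner is refitted to it, and the estimating function is linearized at the first fit in the direction of the second. Suppose that the first fit has error $\delta$, and that the learner has error $\varepsilon\to0$ on $O(\delta^{-2})$ observations simulated from the true functional. For smooth orthogonal estimating functions, generalized empirical likelihood inference is then equivalent to inference with the functional known, provided $\delta(\delta+\varepsilon)=o(n^{-1/2})$. This product condition is not needed for estimating functions affine in the nuisance. In terms of these quantities, with $\delta\le\varepsilon$, no estimator can do with a weaker product condition or a larger simulated sample. For classes of polynomial entropy learned at the usual rate $n^{-a}$, with covariates known on the frame, the method works when $a>(\sqrt5-1)/4\approx0.309$. For every $1/4<a<8/29\approx0.276$ we construct such a class and a design under which no estimator is root-$n$ consistent. The classical fourth-root rule therefore fails for these designs, even under a Donsker-type entropy bound. The exponents in between remain open.

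## 1. Introduction

Many finite population parameters are defined by estimating equations that involve an unknown function, such as a regression on auxiliary variables. The function is estimated first and the equations are solved second. With independent observations the theory is well understood. If the estimating function is Neyman orthogonal and the first step converges faster than $n^{-1/4}$, the first step can be ignored, provided that it lies in a Donsker class (Andrews, 1994; Chen et al., 2003) or is cross-fitted (Chernozhukov et al., 2018, 2022). Empirical likelihood then obeys Wilks' theorem (Bravo et al., 2020).

Zhao and Wu (2023), building on Zhao et al. (2020), brought orthogonal scores and generalized empirical likelihood (GEL) to design-based inference. Their design assumptions are a variance bound and a central limit theorem for Horvitz–Thompson estimators. They ask how machine learning first steps can be handled in that setting. The difficulty is that both assumptions concern variables fixed before sampling, while a fitted function depends on the sample.

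Existing answers add structure. Lu et al. (2025) and An et al. (2026) cross-fit under designs whose folds can be made conditionally independent. For uniformly random folds and symmetric support, An et al. show that this happens only for designs that are exponential given the sample size. Sinai et al. (2026) treat strongly Rayleigh designs with working models of restricted complexity, and Han and Wellner (2021) prove Donsker theorems in a superpopulation framework. Outside survey sampling, cross-fitting has been avoided through stability of the learner (Chen et al., 2022; Cao and Leung, 2025) or maximal inequalities for a specified form of dependence (Chen and Chiang, 2026).

This article works with the variance bound alone, for designs with comparable inclusion probabilities and for smooth scores. It has three findings.

First, the usual procedures can fail. We give a design that is indistinguishable from simple random sampling in its asymptotic variances and central limit theorems. Under it, a sparse first step with error $n^{-1/3}$ gives confidence intervals whose coverage tends to zero, with or without cross-fitting.

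Second, there is a general repair. We *distil* the first fit by training a learner on a noisy data set simulated from it. If the data set is small enough, the result behaves as though it were independent of the sample. It may be too inaccurate to plug in, so we add a second augmentation term, which recovers part of the lost accuracy. With first-fit error $\delta$ and distilled error $\varepsilon\to0$, oracle inference holds when $\delta(\delta+\varepsilon)=o(n^{-1/2})$. The first fit may be arbitrarily complex. As in the work cited above, its rate is assumed and not derived.

Third, the price of a general design is real. For $\delta\le\varepsilon$, the product condition cannot be weakened by any estimator, and neither can the bound on the size of the simulated data set. More surprisingly, a Donsker-type entropy bound together with a rate faster than $n^{-1/4}$ does not guarantee that any root-$n$ consistent estimator exists. The example comes from finite geometry.

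Several ingredients are borrowed. Training one model on the output of another is known as distillation (Hinton et al., 2015). Adding noise to limit the dependence of an output on the data is the idea behind adaptive data analysis (Dwork et al., 2015), typical stability (Bassily and Freund, 2016) and stable post-selection inference (Zrnic and Jordan, 2023). Our transfer lemma is a contiguity argument of that kind. The GEL expansions follow Newey and Smith (2004), and the rank bound in our last example is classical (MacWilliams and Mann, 1968; Smith, 1969). To our knowledge, the use of distillation to handle a dependent design, the second augmentation and the lower bounds are new. Balakrishnan et al. (2023) give related lower bounds, of order $\delta^2$, for independent data.

Section 2 describes the setting and the method. Section 3 contains the oracle results and Section 4 the lower bounds. Section 5 treats specific designs and variance estimation, and Section 6 concludes. All proofs are in the Appendix.

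## 2. Proposed Methods

### 2.1. Preliminaries

The population consists of fixed values $Z_1,\dots,Z_N$, and $X_i$ is a covariate contained in $Z_i$. Unit $i$ is selected $I_i$ times, so $I_i\in\{0,1\}$ when sampling is without replacement. Put $\pi_i=EI_i$ and $n=\sum_i\pi_i$. All objects may depend on $N$, and $n\to\infty$. Probabilities refer to the design and to any randomization by the analyst. The constants $c,C>0$ do not depend on $N$.

For a variable $f=(f_1,\dots,f_N)$, write
$$
P_Nf=\frac1N\sum_{i=1}^Nf_i,\qquad \hat Pf=\frac1N\sum_{i=1}^N\frac{I_i}{\pi_i}f_i,\qquad \|f\|^2=P_N|f|^2,\qquad \|f\|_S^2=\hat P|f|^2 .
$$
A function $\varphi$ of the covariate is identified with the variable $\varphi(X_i)$. Our design assumption is that, for constants $c_1,c_2,D>0$,
$$
c_1\le N\pi_i/n\le c_2,\qquad \operatorname{Var}(\hat Pf)\le D\|f\|^2/n\quad\text{for every real }f. \tag{2.1}
$$
We call the second inequality a bounded design effect. Conditions A7(ii) and A8(i) of Zhao and Wu (2023) are of this form.

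Let $\psi_i(\theta,u)=\psi(Z_i,\theta,u)\in\mathbb R^r$ be an estimating function, or score. Here $\theta$ lies in a fixed compact convex set $\Theta\subset\mathbb R^p$, with $p\le r$, and $u$ lies in a convex subset $\mathcal U$ of a Euclidean space of fixed dimension. The nuisance functional $\varphi_N$ and all its estimates take values in $\mathcal U$ and do not depend on $\theta$. The parameter $\theta_N$ solves $P_N\psi(\theta,\varphi_N)=0$. We write
$$
\psi_i^0=\psi_i(\theta_N,\varphi_N(X_i)),\qquad \dot\psi_i=\partial_u\psi_i(\theta_N,\varphi_N(X_i)),
$$
$$
\Gamma=P_N\partial_\theta\psi(\theta_N,\varphi_N),\qquad W=\frac n{N^2}\sum_{i=1}^N\frac{\psi_i^0\psi_i^{0\top}}{\pi_i},\qquad \Sigma=(\Gamma^\top W^{-1}\Gamma)^{-1}.
$$

Let $\rho$ be concave on an open interval containing zero and twice continuously differentiable near zero, with $\rho'(0)=\rho''(0)=-1$. For feasible scores $\tilde\psi_i(\theta)$, the survey weighted GEL criterion is
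$$
\ell(\theta)=2\sup_\eta\sum_{i:\,I_i>0}I_i\big\{\rho\big(\eta^\top\tilde\psi_i(\theta)/\pi_i\big)-\rho(0)\big\}, \tag{2.2}
$$
where $\eta$ keeps all arguments in the domain of $\rho$. The estimator $\hat\theta$ minimizes $\ell$ over $\Theta$ up to $o_p(1)$, and the ratio statistic is $T(\theta)=\ell(\theta)-\ell(\hat\theta)$.

The *oracle* procedure uses $\tilde\psi_i(\theta)=\psi_i(\theta,\varphi_N(X_i))$. The *plug-in* procedure replaces $\varphi_N$ by an estimate $\hat\varphi$, which we call the *pilot*. The next result concerns the model-assisted score $\psi=y-u-\theta$, with predictions centred to have population mean zero. This score is exactly orthogonal.

**Proposition 2.1.** *There are populations and designs with $n=\lfloor N^{2/3}\rfloor$ draws and $\pi_i=n/N$ having the following properties.*

*(a) Uniformly in $f$, $n\operatorname{Var}(\hat Pf)=\{1+o(1)\}v_N(f)$, where $v_N(f)=P_Nf^2-(P_Nf)^2$. Moreover, $\hat Pf$ is asymptotically normal with this variance whenever $P_Nf^4$ is bounded and $v_N(f)\ge c$.*

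*(b) A thresholded series pilot has $\max_i|\hat\varphi(X_i)-\varphi_N(X_i)|=O_p(n^{-1/3})$. Nevertheless the plug-in procedure has $\sqrt n|\hat\theta-\theta_N|\to\infty$ and $T(\theta_N)\to\infty$ in probability. The same holds after cross-fitting over a fixed number of random folds of nearly equal size.*

*(c) With the same pilot, the procedure of Section 2.2 gives $T(\theta_N)\to\chi_1^2$ in distribution.*

A variance bound for fixed increments therefore does not give the stochastic equicontinuity invoked in Lemma A4 of Zhao and Wu (2023). An additional assumption, or a different procedure, is needed.

### 2.2. A distilled estimating equations approach

#### 2.2.1. The distilled first step

The pilot may be computed from the sample in any way. Choose covariate values $X_1^*,\dots,X_m^*$ independently of the sample and the pilot, and fix a noise level $\sigma>0$. Generate
$$
Y_j^*=\hat\varphi(X_j^*)+\sigma G_j,\qquad j=1,\dots,m,
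$$
where the $G_j$ are independent standard normal vectors, independent of everything else. Apply a learning algorithm, the *student*, to the pairs $(X_j^*,Y_j^*)$, and call its output $\tilde\varphi$. The student may be randomized and may be tuned on the simulated data. It must make no other use of the sample.

For the analysis, let $\varphi^\circ$ be the output of the same student on the responses $Y_j^\circ=\varphi_N(X_j^*)+\sigma G_j$. This *ideal* fit is independent of the sample. Its accuracy is a question about ordinary Gaussian regression, in which the design plays no part. The distance between the two simulated data sets is
$$
\Delta^2=\sigma^{-2}\sum_{j=1}^m|\hat\varphi(X_j^*)-\varphi_N(X_j^*)|^2 .
$$

When the covariates are known on the frame, there are two natural choices.

- Draw $m=M$ frame units at random with replacement and take $\sigma=1$. Then $E(\Delta^2\mid\hat\varphi)=M\|\hat\varphi-\varphi_N\|^2$.
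- Use all $N$ units and take $\sigma^2=N/M$. Then $\Delta^2=M\|\hat\varphi-\varphi_N\|^2$. We call this a *synthetic census of effective size $M$*.

In both cases $\Delta=O_p(1)$ if the pilot has error $O_p(\delta)$ and $M=O(\delta^{-2})$.

#### 2.2.2. The second augmentation

The pilot is accurate but depends on the sample. The student is nearly independent of the sample but less accurate. We combine them by using in (2.2) the score
$$
\tilde\psi_i(\theta)=\psi_i(\theta,\hat\varphi(X_i))+\partial_u\psi_i(\theta,\hat\varphi(X_i))\{\tilde\varphi(X_i)-\hat\varphi(X_i)\}. \tag{2.3}
$$
The added term cancels the first-order error of the pilot and puts that of the student in its place. Every second-order term still contains the error of the pilot as a factor. If $\psi$ is affine in $u$, then (2.3) is simply $\psi_i(\theta,\tilde\varphi(X_i))$.

For example, let $\varphi_N$ be the census mean of income $y$ given circumstances $X$. Measures of inequality of opportunity are built from parameters of the form $\theta_N=P_Nh(\varphi_N)$. The orthogonal score is $h(u)+h'(u)(y-u)-\theta$, and (2.3) adds the term $h''(\hat\varphi)(y-\hat\varphi)(\tilde\varphi-\hat\varphi)$.

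## 3. Main Results

We use the following conditions, in which $\delta$ and $\varepsilon$ are deterministic positive sequences.

**C1.** The design satisfies (2.1).

**C2.** (i) Each $\psi_i$ is twice continuously differentiable on $\Theta\times\mathcal U$, with first and second derivatives bounded by $C$, and $P_N|\psi^0|^4\le C$. (ii) The ball of radius $c$ about $\theta_N$ lies in $\Theta$, the eigenvalues of $W$ are at least $c$, and $|P_N\psi(\theta,\varphi_N)|\ge c|\theta-\theta_N|$ on $\Theta$.

**C3.** (i) $\Delta=O_p(1)$. (ii) $\|\varphi^\circ-\varphi_N\|=O_p(\varepsilon)$ with $\varepsilon\to0$. (iii) $P_N\{\dot\psi\,(\varphi^\circ-\varphi_N)\}=o_p(n^{-1/2})$.

**C4.** Either $\psi$ is affine in $u$, or $\|\hat\varphi-\varphi_N\|_S=O_p(\delta)$ with $\delta(\delta+\varepsilon)=o(n^{-1/2})$.

Condition C2 is a standard smoothness and identification requirement. Condition C3(iii) is Neyman orthogonality, needed only approximately and only in the directions that the ideal fit takes. It holds exactly for the model-assisted score with centred predictions. None of the conditions restricts the entropy or the stability of the pilot, or any inclusion probability of order above two.

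### 3.1. Oracle equivalence

**Theorem 3.1.** *Suppose that C1–C4 hold and that the score (2.3) is used. Then*
$$
\hat P\tilde\psi(\theta_N)=\hat P\psi^0+o_p(n^{-1/2}),\qquad \|\tilde\psi(\theta_N)-\psi^0\|_S=o_p(1), \tag{3.1}
$$
*and*
$$
\sqrt n(\hat\theta-\theta_N)=-\Sigma\Gamma^\top W^{-1}\sqrt n\,\hat P\psi^0+o_p(1).
$$
*In particular, $\hat\theta$ differs from the oracle estimator by $o_p(n^{-1/2})$.*

The simulation noise thus has no first-order effect, and no efficiency is lost relative to the oracle.

**Remark 3.1.** Suppose that the pilot has error $O_p(n^{-1/4})$ in $\|\cdot\|$. Then $M=\lceil\sqrt n\rceil$ satisfies C3(i) for either choice in Section 2.2.1. For an exactly orthogonal affine score, any student that is consistent with that many observations then suffices.

**Remark 3.2.** Suppose that the score is not differentiable in $u$, but that $\psi(\theta_N,\varphi)$ is continuous at $\varphi_N$ in $\|\cdot\|$, uniformly in $N$, and $|P_N\psi(\theta_N,\varphi)|\le C\|\varphi-\varphi_N\|^2$. Under C1 and C3(i)–(ii), the proof of Lemma A2 gives (3.1) for the score $\psi_i(\theta,\tilde\varphi(X_i))$, provided $\varepsilon^2=o(n^{-1/2})$. The second augmentation is what improves $\varepsilon^2$ to $\delta(\delta+\varepsilon)$.

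### 3.2. Hypothesis testing

**Theorem 3.2.** *Under the conditions of Theorem 3.1,*
$$
T(\theta_N)=n(\hat P\psi^0)^\top W^{-1}\Gamma\Sigma\Gamma^\top W^{-1}\hat P\psi^0+o_p(1).
$$
*Suppose in addition that $\Gamma$ and $W$ converge, with limits denoted by the same symbols, and that $\sqrt n\,\hat P\psi^0\to N(0,\Omega)$ in distribution. Then*
$$
T(\theta_N)\to Q^\top\Omega^{1/2}W^{-1}\Gamma\Sigma\Gamma^\top W^{-1}\Omega^{1/2}Q,\qquad Q\sim N(0,I_r),
$$
*in distribution. The limit is $\chi_p^2$ when $\Omega=W$.*

The central limit theorem is needed only for the fixed variable $\psi^0$. The equality $\Omega=W$ holds, for instance, under PPS sampling with replacement and under Poisson sampling with $\max_i\pi_i\to0$.

### 3.3. Rates for nuisance classes

For a class $\mathcal K$ of $\mathcal U$-valued functions, let $H(t)$ be the logarithm of the size of a smallest $t$-net of $\mathcal K$ in $\|\cdot\|$, with points in $\mathcal K$.

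**Corollary 3.1.** *Suppose that C1 and C2 hold and that the covariates are known on the frame. Let $\varphi_N$ belong to a known class $\mathcal K$ with $P_N\{\dot\psi(\varphi-\varphi_N)\}=0$ for all $\varphi\in\mathcal K$. Let the pilot, which need not lie in $\mathcal K$, have error $O_p(\delta)$ in both $\|\cdot\|$ and $\|\cdot\|_S$, for a known $\delta\to0$. Take as student least squares over a smallest $t$-net, on a synthetic census of effective size $\delta^{-2}$. Then Theorems 3.1 and 3.2 apply in each of the following cases.*

*(a) The score is affine in $u$, $t\to0$ and $\delta^2H(t)\to0$.*

*(b) We have $\delta\{t+\delta\sqrt{1+H(t)}\}=o(n^{-1/2})$ and $t+\delta\sqrt{H(t)}\to0$.*

*(c) We have $H(s)\le Cs^{-\gamma}$ for all $s>0$, with $\gamma>0$, and $\delta=n^{-a}$, $t=\delta^{2a}$, where*
$$
a=\frac1{2+\gamma}>\frac{\sqrt5-1}{4}.
$$

The rate in (c) is the usual regression rate for entropy exponent $\gamma$. The threshold solves $a+2a^2=1/2$. The pilot supports $n^{2a}$ simulated observations, from which the student attains the error $n^{-2a^2}$. Any other student with that error, such as a neural network with a known guarantee in Gaussian regression, can be used if it satisfies C3(iii).

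For sparse models, suppose that $H(1/n)=O(h)$ and $\delta^2=h/n$, where $h\ge1$ is the sparsity times a logarithmic factor. Then (a) requires $h=o(n^{1/2})$ and (b) requires $h=o(n^{1/3})$.

## 4. Limits for Arbitrary Estimators

Under independent sampling, cross-fitting needs only $\delta^2=o(n^{-1/2})$. We now show that the additional requirements in C3 and C4 come from the class of designs and not from our method.

An *experiment* specifies, along a sequence of population sizes, a design, a score, a family of populations with a common frame, and a first step. An *estimator* is any function, possibly randomized, of the frame, the selection counts and the values of the sampled units. It may be constructed with knowledge of the design and the family. It is *oracle-equivalent* if it differs from the oracle estimator by $o_p(n^{-1/2})$ along every sequence of populations from the family. Conditions said to hold in an experiment hold along every such sequence.

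### 4.1. Sharpness of the conditions

**Theorem 4.1.** *(a) Let $\delta\le\varepsilon\to0$ and $\liminf\sqrt n\,\delta\varepsilon>0$. There is an experiment satisfying C1–C3, with one unit sampled per stratum, in which the pilot has error at most $\delta$ at every unit. Every estimator satisfies, for some population in the family,*
$$
\Pr\big(|\hat\theta-\theta_N|\ge\delta\varepsilon/32\big)\ge\tfrac12-o(1).
$$
*No estimator is oracle-equivalent, and none is root-$n$ consistent if $\sqrt n\,\delta\varepsilon\to\infty$.*

*(b) Let $\omega\to\infty$, however slowly. There is an experiment with an affine score that satisfies C1, C2, C3(ii)–(iii) and $\Delta=O(\omega)$, and in which no estimator is oracle-equivalent.*

Thus the product condition in C4 is exact when $\delta\le\varepsilon$, and the bound in C3(i) cannot be allowed to diverge. These statements concern guarantees expressed through $\delta$, $\varepsilon$ and $\Delta$. A particular nuisance class may have further structure that permits more.

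### 4.2. Failure of the fourth-root rule

The nuisance class in Theorem 4.1(a) is very large at scales below $\varepsilon$. One might hope that a Donsker-type entropy bound at all scales would restore the classical threshold $a>1/4$. It does not.

**Theorem 4.2.** *Let $1/4<a<8/29$ and $\gamma=1/a-2$, so that $\gamma<2$. There is an experiment with equal inclusion probabilities that has the following properties.*

*(i) Conditions C1 and C2 hold, with $D=2$. The covariates are known on the frame, and $P_N(\dot\psi h)=0$ for every function $h$ of the covariate.*

*(ii) The nuisance functional lies in a known class with $H(t)\le t^{-\gamma}$ for all $t>0$. This bound also holds in the supremum norm.*

*(iii) A pilot has error $O_p(n^{-a})$ in both $\|\cdot\|$ and $\|\cdot\|_S$.*

*(iv) The oracle estimator satisfies $\sqrt n(\hat\theta-\theta_N)\to N(0,1)$ in distribution.*

*(v) Every estimator satisfies, for some population in the family,*
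$$
\Pr\big(|\hat\theta-\theta_N|\ge c\,n^{-1/2+(8-29a)/14}\big)\ge\tfrac12 .
$$

The experiment meets every assumption of Corollary 3.1(c) except the bound on $a$. The critical exponent for that problem therefore lies between $8/29$ and $(\sqrt5-1)/4$, and is strictly larger than $1/4$.

The construction uses two properties of hyperplanes over a field of characteristic two. A random hyperplane contains distinct points pairwise independently, which bounds the design effect. Yet the indicators of all hyperplanes span a binary code of small dimension, which bounds the entropy. Changing the sign of the nuisance functional on the hyperplane chosen by the design is then a small perturbation within the class, and it hides the sign of the parameter.

## 5. Survey Designs and Variance Estimation

A convenient sufficient condition for the variance bound in (2.1) is
$$
\sum_{j=1}^N|\operatorname{Cov}(I_i,I_j)|\le D'\pi_i\quad\text{for all }i. \tag{5.1}
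$$
Indeed, the inequality $2|a_ia_j|\le a_i^2+a_j^2$ gives $\operatorname{Var}(\sum_iI_ia_i)\le D'\sum_i\pi_ia_i^2$, so that $D=D'/c_1$.

Condition (5.1) holds for Poisson sampling and for PPS sampling with replacement. It holds with $D'=2$ for every fixed-size design without replacement in which distinct indicators have nonpositive covariances. This covers stratified simple random sampling with any number of strata. It also passes from the first stage to a two-stage design when boundedly many units are drawn independently within each selected cluster. Systematic sampling from a fixed list does not satisfy (2.1) in general.

When $\Omega\ne W$, inference requires an estimate of $\Omega$. Variance estimators are usually symmetric bilinear forms $B_S$ in the sampled values, and satisfy
$$
|B_S(f,h)|\le K_S\|f\|_S\|h\|_S,\qquad K_S=O_p(1). \tag{5.2}
$$
For example, the usual stratified estimator of $n\operatorname{Var}(\hat Pf)$, with at least two units per stratum, satisfies (5.2) with $K_S=2/c_1$.

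**Corollary 5.1.** *Suppose that C1–C4 and (5.2) hold. The matrices obtained by applying $B_S$ to the coordinates of $\tilde\psi(\hat\theta)$ and of $\psi^0$ differ by $o_p(1)$. The matrices $\Gamma$ and $W$ are consistently estimated by $\hat P\partial_\theta\tilde\psi(\hat\theta)$ and $nN^{-2}\sum_iI_i\pi_i^{-2}\tilde\psi_i(\hat\theta)\tilde\psi_i(\hat\theta)^\top$.*

Any such variance estimator that is consistent for the oracle therefore remains consistent. It can be used for Wald intervals or to calibrate the limit in Theorem 3.2.

## 6. Discussion

For smooth orthogonal scores, a variance bound for fixed variables is enough to use an arbitrary, sufficiently accurate first step, once that step has been distilled. The cost is the term $\delta\varepsilon$, which no estimator can avoid in general. Under designs that permit conditionally independent folds, cross-fitting avoids this cost and has weaker rate requirements.

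Three questions are left open. The first is the exact exponent for classes of polynomial entropy. Our lower bound would improve with pairwise independent set systems of smaller binary rank, and we do not know which endpoint is closer to the truth. The second is a data-driven choice of $M$, since our results need a deterministic bound on the order of the pilot's error. The third is finite-sample performance, which we have not studied.

## Appendix. Technical Details and Proofs

We begin with three lemmas. Write $I=(I_1,\dots,I_N)$.

**Lemma A1.** *Suppose that $\Delta=O_p(1)$, and let $F_N(I,\varphi)$ be measurable real functions. If $F_N(I,\varphi^\circ)$ is $o_p(1)$, then so is $F_N(I,\tilde\varphi)$. The same holds with $O_p(1)$.*

*Proof.* Let $\mathcal G$ be generated by $I$, $\hat\varphi$, the $X_j^*$ and the student's random seed. Given $\mathcal G$, the vectors $Y^*$ and $Y^\circ$ are normal with the same covariance. The likelihood ratio of the first law to the second has second moment $e^{\Delta^2}$ under the second. For any measurable set $E$, the Cauchy–Schwarz inequality gives
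$$
\Pr\{(I,\tilde\varphi)\in E\mid\mathcal G\}\le e^{\Delta^2/2}\Pr\{(I,\varphi^\circ)\in E\mid\mathcal G\}^{1/2}.
$$
By Jensen's inequality, for every $K$,
$$
\Pr\{(I,\tilde\varphi)\in E\}\le\Pr(\Delta>K)+e^{K^2/2}\Pr\{(I,\varphi^\circ)\in E\}^{1/2}.
$$
Take $E=\{|F_N|>t\}$ and choose $K$ first. Then let $N\to\infty$ for the first claim, or choose $t$ large for the second. ∎

**Lemma A2.** *Under C1–C4, (3.1) holds and $\|\tilde\varphi-\varphi_N\|_S=O_p(\varepsilon)$.*

*Proof.* Put $h^\circ=\varphi^\circ-\varphi_N$, which is independent of $I$. By C1 and the boundedness of $\dot\psi$,
$$
E(\|h^\circ\|_S^2\mid h^\circ)=\|h^\circ\|^2,\qquad E\big(n|(\hat P-P_N)\dot\psi h^\circ|^2\mid h^\circ\big)\le C\|h^\circ\|^2 .
$$
Markov's inequality and C3(ii)–(iii) give $\|h^\circ\|_S=O_p(\varepsilon)$ and $\hat P\dot\psi h^\circ=o_p(n^{-1/2})$. By Lemma A1, $\tilde h=\tilde\varphi-\varphi_N$ satisfies
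$$
\|\tilde h\|_S=O_p(\varepsilon),\qquad \hat P\dot\psi\tilde h=o_p(n^{-1/2}). \tag{A.1}
$$
If the score is affine, then $\tilde\psi(\theta_N)-\psi^0=\dot\psi\tilde h$, and (3.1) follows.

Otherwise put $\hat h=\hat\varphi-\varphi_N$. Taylor's theorem gives, unit by unit,
$$
\psi(\theta_N,\hat\varphi)=\psi^0+\dot\psi\hat h+O(|\hat h|^2),\qquad
\partial_u\psi(\theta_N,\hat\varphi)(\tilde h-\hat h)=\dot\psi(\tilde h-\hat h)+O(|\hat h|\,|\tilde h-\hat h|).
$$
On adding, the terms $\dot\psi\hat h$ cancel, and
$$
|\tilde\psi(\theta_N)-\psi^0-\dot\psi\tilde h|\le C|\hat h|(|\hat h|+|\tilde h|).
$$
By the Cauchy–Schwarz inequality, $\hat P$ of the right side is $O_p\{\delta(\delta+\varepsilon)\}=o_p(n^{-1/2})$. With (A.1) this proves the first part of (3.1). The second part follows from $|\tilde\psi(\theta_N)-\psi^0|\le C(|\hat h|+|\tilde h|)$. ∎

Put $g_i(\theta)=n\tilde\psi_i(\theta)/(N\pi_i)$ and
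$$
\hat U(\theta)=\hat P\tilde\psi(\theta)=\frac1n\sum_iI_ig_i(\theta),\qquad \hat W(\theta)=\frac1n\sum_iI_ig_i(\theta)g_i(\theta)^\top .
$$

**Lemma A3.** *Under C1–C4, the following hold.*

*(i) $\sup_\theta\max_{i:I_i>0}|g_i(\theta)|=o_p(\sqrt n)$ and $\sup_\theta|\hat W(\theta)|=O_p(1)$.*

*(ii) $\hat W(\theta)=W+o_p(1)$ uniformly on $|\theta-\theta_N|\le K/\sqrt n$, for each $K$.*

*(iii) $\sup_\theta|\hat P\partial_\theta\tilde\psi(\theta)-P_N\partial_\theta\psi(\theta,\varphi_N)|=o_p(1)$.*

*Proof.* Let $e=|\tilde h|$ in the affine case and $e=|\tilde h|+|\hat h|$ otherwise. Then $\|e\|_S=o_p(1)$, and C2 gives, for all $\theta$,
$$
|\tilde\psi_i(\theta)-\psi_i(\theta,\varphi_N)|+|\partial_\theta\tilde\psi_i(\theta)-\partial_\theta\psi_i(\theta,\varphi_N)|\le Ce_i . \tag{A.2}
$$
Hence $|g_i(\theta)|\le C(|\psi_i^0|+1+e_i)$. For any variable $f$ we have $\max_{i:I_i>0}|f_i|^k\le c_2n\hat P|f|^k$. Applying this to $\psi^0$ with $k=4$ and to $e$ with $k=2$ proves the first claim in (i). The second follows because $\hat P(|\psi^0|+1+e)^2=O_p(1)$.

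In (ii), by (A.2) and the Cauchy–Schwarz inequality, replacing $\tilde\psi(\theta)$ by $\psi^0$ changes $\hat W(\theta)$ by $o_p(1)$. The resulting matrix has mean $W$. Its entries have variance $O(1/n)$, by C1 and the fourth-moment bound.

In (iii), (A.2) reduces the claim to one about $(\hat P-P_N)\partial_\theta\psi(\theta,\varphi_N)$. This tends to zero at each $\theta$ by C1. It is Lipschitz in $\theta$ with constant $C(\hat P1+1)=O_p(1)$, and $\Theta$ is compact. ∎

**Proof of Theorems 3.1 and 3.2.** Lemma A2 gives (3.1). Put $V=\sqrt n\,\hat P\psi^0$, which is $O_p(1)$ by C1. Integrating Lemma A3(iii) along segments gives, uniformly on $\Theta$,
$$
\hat U(\theta)-\hat U(\theta_N)=P_N\psi(\theta,\varphi_N)+o_p(1)|\theta-\theta_N| . \tag{A.3}
$$
After rescaling $\eta$, the criterion $\ell(\theta)$ is the supremum over $\tau$ of the concave function $2\sum_iI_i\{\rho(\tau^\top g_i(\theta)/\sqrt n)-\rho(0)\}$. By Lemma A3(i) and Taylor's theorem, this function equals
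$$
-2\sqrt n\,\tau^\top\hat U(\theta)-\tau^\top\hat W(\theta)\tau+o_p(1), \tag{A.4}
$$
uniformly over $\theta\in\Theta$ and bounded $\tau$. Taking $\tau$ to be a unit vector opposite to $\hat U(\theta)$ yields
$$
\ell(\theta)\ge2\sqrt n|\hat U(\theta)|-O_p(1)\quad\text{uniformly on }\Theta. \tag{A.5}
$$

Now let $\theta=\theta_N+t/\sqrt n$ with $t$ bounded. By (3.1) and (A.3), $\sqrt n\,\hat U(\theta)=V+\Gamma t+o_p(1)$. By Lemma A3(ii), (A.4) becomes $-2\tau^\top(V+\Gamma t)-\tau^\top W\tau+o_p(1)$. The maximizer of this quadratic is $O_p(1)$, and its value drops by at least $c$ on the unit sphere around the maximizer. By concavity, the supremum defining $\ell$ is attained inside that sphere with probability tending to one. Thus, uniformly for bounded $t$,
$$
\ell(\theta_N+t/\sqrt n)=(V+\Gamma t)^\top W^{-1}(V+\Gamma t)+o_p(1). \tag{A.6}
$$

In particular $\ell(\hat\theta)\le\ell(\theta_N)+o_p(1)=O_p(1)$. Then (A.5) gives $\hat U(\hat\theta)=O_p(n^{-1/2})$, and (A.3) with C2(ii) gives $\hat t=\sqrt n(\hat\theta-\theta_N)=O_p(1)$.

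The quadratic in (A.6) equals its minimum plus $(t-t^*)^\top\Sigma^{-1}(t-t^*)$, where $t^*=-\Sigma\Gamma^\top W^{-1}V$. The eigenvalues of $\Sigma^{-1}$ are bounded away from zero, because $|\Gamma v|\ge c|v|$ and $W$ is bounded. Also $\theta_N+t^*/\sqrt n\in\Theta$ with probability tending to one. Hence $\hat t=t^*+o_p(1)$ and $T(\theta_N)=t^{*\top}\Sigma^{-1}t^*+o_p(1)$. These are the two stated expansions. The oracle has the same expansions, as is seen by setting $\hat\varphi=\tilde\varphi=\varphi_N$.

The limit law follows by continuous mapping. When $\Omega=W$, its matrix is an orthogonal projection of rank $p$. ∎

**Proof of Corollary 3.1.** Conditions C3(i) and C3(iii) are immediate. For fixed $h$, the variable $P_N(\sigma G^\top h)$ is normal with mean zero and variance $\delta^2\|h\|^2$. Let $\varphi'$ be a net point within $t$ of $\varphi_N$, and put $x=\|\varphi^\circ-\varphi_N\|$. Comparing the least squares criterion at $\varphi^\circ$ and $\varphi'$ gives
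$$
x^2\le t^2+2P_N\{\sigma G^\top(\varphi^\circ-\varphi')\}\le t^2+2\delta\zeta(x+t).
$$
Here $\zeta$ is the maximum of at most $e^{H(t)}$ absolute standard normal variables, so $\zeta=O_p(\sqrt{1+H(t)})$. It follows that $x\le t+2\delta\zeta$. We may therefore take $\varepsilon=t+\delta\sqrt{1+H(t)}\ge\delta$, which proves (a) and (b).

In (c), $\gamma a=1-2a$ gives $\varepsilon=O(\delta^{2a})$. Hence $\delta\varepsilon=O(n^{-a-2a^2})$, which is $o(n^{-1/2})$ for the stated $a$. ∎

**Proof of Corollary 5.1.** By (3.1), (A.2) and the consistency of $\hat\theta$, we have $\|\tilde\psi(\hat\theta)-\psi^0\|_S=o_p(1)$. Also $\|\psi^0\|_S=O_p(1)$. The first claim follows from bilinearity and (5.2). The others follow from Lemma A3(ii)–(iii). ∎

**Proof of Proposition 2.1.** Index the $N=2^{d+1}$ units by $(x,y)\in\{0,1\}^d\times\{-1,1\}$, with covariate $x$ and response $y$. Then $\theta_N=0$, and the census regression is $\varphi_N=0$. Take $\Theta=[-1,1]$. Let $\chi_j$ be the $N/2-1$ nonconstant Walsh functions of $x$, and put $\alpha=n^{-1/3}$.

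Choose $J$ and a sign $s$ uniformly and independently. Given them, make $n$ independent draws with probabilities $(1+\xi_i)/N$, where
$$
\xi=s\,\chi_J(x)\,(1/2+\alpha y).
$$
For large $n$ we have $|\xi|\le1$. Also $P_N\xi=0$ and $E\xi_i=0$, so $\pi_i=n/N$ and $\hat P$ is the mean over the draws.

(a) Each draw is marginally uniform, and two draws have covariance $E(P_N\xi f)^2$. Therefore
$$
n\operatorname{Var}(\hat Pf)=v_N(f)+(n-1)E(P_N\xi f)^2 .
$$
We may centre $f$ in the last term. Bessel's inequality then gives $E(P_N\xi f)^2\le v_N(f)/(N/2-1)$, which proves the variance claim.

If $P_Nf^4$ is bounded, the same inequality gives $\sqrt nP_N\xi f=o_p(1)$ and $P_N\xi f^2=o_p(1)$. Given $(J,s)$, a single draw thus has mean $P_Nf+o_p(n^{-1/2})$, variance $v_N(f)+o_p(1)$ and bounded fourth moment. Lyapunov's theorem, applied conditionally, gives normality.

(b) Let $b_j=\hat P(y\chi_j)$ and $\hat\varphi=\sum_jb_j1\{|b_j|>n^{-2/5}\}\chi_j$. Given $(J,s)$, the means of $b_j$, $\hat P\chi_J$ and $\hat Py$ are $s\alpha1\{j=J\}$, $s/2$ and $0$. By Hoeffding's inequality, all these statistics are simultaneously within $O_p(\sqrt{\log n/n})$ of their means. Hence, with probability tending to one, $\hat\varphi=b_J\chi_J$, and $b_J=s\alpha\{1+o_p(1)\}$. Consequently
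$$
\hat P(y-\hat\varphi)=-\tfrac12\alpha\{1+o_p(1)\}.
$$
The plug-in scores are bounded with probability tending to one, so (A.5) applies to them. The criterion vanishes at $\theta=\hat P(y-\hat\varphi)$, so $\hat\theta$ is within $O_p(n^{-1/2})$ of that value. Moreover $T(\theta_N)\ge\sqrt n\,\alpha\{1+o_p(1)\}-O_p(1)\to\infty$.

Under cross-fitting, each fold and its complement consist of a fixed proportion of the same conditionally independent draws. The same expansions therefore hold fold by fold.

(c) Use a synthetic census with $M=\sqrt n$, so that $\Delta^2=O_p(n^{-1/6})$. Let the student retain the nonconstant Walsh coefficients exceeding $2\sqrt{\log N/M}$ in absolute value. The ideal coefficients are $N(0,1/M)$, so $\varphi^\circ=0$ with probability tending to one. Thus C1–C4 hold with $\Omega=W=1$, and Theorem 3.2 applies. ∎

**Proof of Theorem 4.1.** In this proof and the next we take $\Theta=[-2,2]$. The variable $w$ is known and has $P_Nw=0$. It serves only to keep $W$ away from zero.

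(a) Take $n$ strata of two units and select one unit uniformly and independently from each. Then (5.1) holds with $D'=1$. The covariate is the stratum label. Put $w=1$ for the first unit and $w=-1$ for the second, and use
$$
\psi=w+2yu-u^2-\theta,\qquad u\in[-1,1].
$$
Let $\varphi_N$ be the stratum mean of $y$. Then $\theta_N=P_N\varphi_N^2$, and $\dot\psi=2(y-\varphi_N)$ is orthogonal to every function of the stratum.

Put $\lambda_0=\varepsilon/2$, $\lambda_1=\varepsilon/2+\delta/4$ and $\alpha_t=\arccos\lambda_t$. A population is specified by $t\in\{0,1\}$ and angles $\beta_1,\dots,\beta_n$. The two units of stratum $j$ have angles $\beta_j$ and $2\alpha_t-\beta_j$. A unit with angle $\beta$ has response $y=\cos\beta$ and a further survey variable $z=\lambda_0\cos(\beta-\alpha_0)$.

The addition formula shows that $\varphi_N=\lambda_t\cos(\beta-\alpha_t)$ at both units. Since $\arccos$ is 2-Lipschitz on $[0,1/2]$, for large $n$ we have
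$$
|z-\varphi_N|\le|\lambda_t-\lambda_0|+\lambda_0|\alpha_t-\alpha_0|\le\delta,\qquad|\varphi_N|\le\varepsilon .
$$
Let the pilot in each stratum be the value of $z$ at the sampled unit. Use a synthetic census with $M=\delta^{-2}$ and the student that returns zero. Then C1–C3 hold, with $\Delta\le1$ and $W\to1$.

Now let the $\beta_j$ be independent and uniform on the circle. For either $t$, the angles of the sampled units are independent and uniform, and independent of which units were selected. The observed variables are the same functions of these angles for both values of $t$. The data therefore have the same law for $t=0$ and $t=1$.

Under this prior, $\theta_N=\lambda_t^2/2+O_p(\varepsilon^2n^{-1/2})$. The error term is $o_p(\delta\varepsilon)$, because $n^{-1/2}=O(\delta\varepsilon)$. The two centres differ by at least $\lambda_0(\lambda_1-\lambda_0)=\delta\varepsilon/8$. So for one value of $t$, any estimator is at least $\delta\varepsilon/16$ from the centre with probability at least $1/2$. Its error then exceeds $\delta\varepsilon/32$ with prior-averaged probability at least $1/2-o(1)$, and hence with such probability for some population.

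Finally, the oracle estimator is $\theta_N+\hat Pw+o_p(n^{-1/2})$, since $|\psi^0-w|\le C\varepsilon$. Subtracting the observable $\hat Pw$ from an oracle-equivalent estimator would contradict the bound just proved.

(b) Let $k$ be even and take $k$ blocks of $2k$ units. Omit one block $J$, chosen uniformly, and draw a simple random sample of size $k$ from each of the others. Then $n=k(k-1)$ and $\pi_i=\pi=(k-1)/(2k)$. Distinct units have covariance $\pi^2/(2k-1)$ within a block and $-1/(4k^2)$ across blocks. Thus (5.1) holds with $D'=2$.

In block $j$ let $y=\mu_j+w$, where $w=\pm1$ is balanced within the block. The family consists of all $\mu\in\{-1,1\}^k$ with sum $0$ or $2$. Use $\psi=y-u-\theta$ with $\mathcal U=\mathbb R$. Then $\theta_N=\bar\mu$, $\varphi_N=\mu_j-\bar\mu$ and $\psi^0=w$.

Let the pilot equal $\mu_j$ on the sampled blocks and $0$ on block $J$, so that $\|\hat\varphi-\varphi_N\|^2=O(1/k)$. Use a synthetic census with $M=k\omega^2$, and let the student return the centred block means. Then $\Delta=O(\omega)$, C3(ii) holds with $\varepsilon=1/\omega$, and C3(iii) holds exactly.

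Consider the uniform priors on the vectors with sum $0$ and with sum $2$. Under each, with probability at least $1/2$, the vector $(\mu_j)_{j\ne J}$ has sum $1$, and it is then uniform among such vectors. The two laws of the data thus share a component of mass $1/2$, while $\theta_N$ differs by $2/k$. Every estimator therefore has error at least $1/k\sim n^{-1/2}$, with probability at least $1/4$, for some population. The oracle estimator is $\theta_N+\hat Pw+o_p(n^{-1/2})$, and we conclude as in (a). ∎

**Proof of Theorem 4.2.** Put $\beta=7a/(1-a)$, so that $7/3<\beta<8/3$, $a=\beta/(\beta+7)$ and $\gamma=(7-\beta)/\beta$. Let $q=2^m$ with $m$ even and large, and put $b=\lceil q^\beta\rceil$ and $\kappa=\sqrt q/b$.

*Step 1: a code of small dimension.* Let $\mathcal C$ be the binary linear code spanned by the functions $x\mapsto1\{L(x)=0\}$ on $\mathbb F_q^8$, where $L$ ranges over all affine functions. In $\mathbb F_q$,
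$$
1\{L(x)=0\}=1+L(x)^{q-1}=1+\prod_{j=0}^{m-1}L(x)^{2^j}.
$$
Squaring is additive in characteristic two. Hence $L(x)^{2^j}$ is a linear combination of the nine functions $1,x_1^{2^j},\dots,x_8^{2^j}$. All the generators therefore lie in an $\mathbb F_q$-space of dimension at most $9^m$. Binary vectors that are independent over $\mathbb F_2$ remain so over $\mathbb F_q$, and so
$$
\dim\mathcal C\le9^m=q^{\log_29},\qquad\log_29<3.2 .
$$

*Step 2: the populations.* There is one cell of $b$ units for each $x\in\mathbb F_q^8$, and $x$ is the covariate. Each cell has one unit of type A and $\sqrt q$ units of type B. The remaining units are of type C. A population is specified by a codeword $v\in\mathcal C$ and a sign $s$. With $\chi(x)=(-1)^{v(x)}$, set
$$
(y_1,y_2,w)=\begin{cases}(0,\ s\chi(x),\ 0)&\text{for type A},\\(\chi(x),\ 0,\ 0)&\text{for type B},\\(0,\ 0,\ \pm1)&\text{for type C}.\end{cases}
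$$
The sign of $w$ is positive in a fixed half of the cells. Use the score
$$
\psi=w+y_1u_2+y_2u_1-u_1u_2-\theta,\qquad u\in[-1,1]^2 .
$$
Let $\varphi_N=(\kappa\chi,\ s\chi/b)$, the vector of cell means of $(y_1,y_2)$. Then $\theta_N=s\kappa/b$. The derivative $\dot\psi=(y_2-\varphi_{N,2},\ y_1-\varphi_{N,1})$ is orthogonal to every function of $x$.

*Step 3: the design.* Choose $L$ uniformly among all $q^9$ affine functions. Given $L$, select units independently as follows.

- The type A unit of cell $x$ is selected exactly when $L(x)=0$.
- Each type B unit is selected with probability $1/(q-1)$ if $L(x)\ne0$, and never if $L(x)=0$.
- Each type C unit is selected with probability $1/q$.

Every unit has $\pi_i=1/q$. Hence $n=bq^7$ and $n^{-a}\asymp1/b$.

The values of $L$ at two distinct points are independent, so units in different cells are uncorrelated. Within a cell, the covariance is $-q^{-2}$ for an A–B pair and $q^{-2}(q-1)^{-1}$ for a B–B pair. It is zero for pairs involving type C. Thus (5.1) holds with $D'=2$, and C1 holds with $D=2$.

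Since $|\psi^0-w|\le C\kappa\to0$, we have $W\to1$, and C2 holds. This proves (i). By C1, $\hat P\psi^0=\hat Pw+o_p(n^{-1/2})$. The term $\hat Pw$ is a sum of independent bounded variables, and the Lindeberg theorem gives (iv).

*Step 4: entropy.* The class of all $\varphi_N$ has at most $2^{9^m+1}$ members and diameter at most $3\kappa$, even in the supremum norm. Hence $H(t)=0$ for $t\ge3\kappa$, and $H(t)\le9^m+1$ for all $t$. On the other hand $\kappa^{-\gamma}\asymp q^{\gamma(\beta-1/2)}$, where
$$
\gamma(\beta-\tfrac12)=7.5-\beta-3.5/\beta>3.5\qquad\text{for }7/3<\beta<8/3 .
$$
So $9^m+1\le(3\kappa)^{-\gamma}$ for large $q$, which proves (ii).

*Step 5: the pilot.* Let $\hat v$ be the first codeword, in a fixed ordering, that agrees with the responses of all sampled type B units. Put $\hat\varphi=(\kappa(-1)^{\hat v},0)$, and let $E$ be the set of cells where $\hat v\ne v$.

With probability $1-q^{-8}$ the function $L$ is nonconstant, and its zero set has $q^7$ cells. Given such an $L$, each other cell independently contains a sampled type B unit with probability at least $1/(2\sqrt q)$. A codeword differing from $v$ in at least $q^7$ of these cells therefore agrees with the data with probability at most $\exp(-q^{6.5}/2)$. There are at most $\exp(q^{3.2})$ codewords. Hence $|E|\le2q^7$ with probability tending to one, and on this event
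$$
\|\hat\varphi-\varphi_N\|^2\le4\kappa^2\cdot\frac2q+\frac1{b^2}=\frac9{b^2}.
$$

For the sample norm, we count the sampled units in the cells of $E$. There are at most $q^7$ of type A and none of type B. The type C selections are independent of $E$, so their number has conditional mean at most $2q^7b/q$. Thus $\hat P1_E=O_p(1/q)$. It follows that $\|\hat\varphi-\varphi_N\|_S^2=O_p(\kappa^2/q+b^{-2})=O_p(b^{-2})$, which proves (iii).

*Step 6: the lower bound.* Let $v$ be uniform on $\mathcal C$, and condition on $L$ and on the selected units. Consider the map
$$
(v,s)\longmapsto\big(v+1\{L=0\},\,-s\big).
$$
It preserves the uniform law of $v$ and leaves every observed value unchanged:

- Sampled type A units lie in cells with $L=0$, where both $s$ and $\chi$ change sign.
- Sampled type B units lie in cells with $L\ne0$, where $\chi$ is unchanged.
- Type C units do not involve $(v,s)$.

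The data therefore have the same law for $s=1$ and $s=-1$, even if $L$ is revealed. Since $\theta_N=s\kappa/b$, every estimator has error at least $\kappa/b$, with probability at least $1/2$, for some $(v,s)$. Finally,
$$
\sqrt n\,\kappa/b\asymp q^{(8-3\beta)/2}\asymp n^{(8-29a)/14},
$$
which proves (v). ∎
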